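# Constructing Well-Conditioned Basis Path Set by Giving Up Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\mathcal G$-SGD algorithm trains a ReLU network by gradient descent on the values of $m-H$ basis paths, where $m$ counts edges and $H$ hidden nodes. We ask whether so few paths can reproduce the Euclidean geometry of all path values, and we measure the error by a condition number called the distortion. Existing constructions seek *integral* basis path sets, from which every path arises by path addition and removal. We prove that, in every network, each such set has distortion at least about half the effective width, whatever learning rates its paths receive. This loss can be avoided by giving up integrality. Wide fully connected networks of depth at least three, with any skip connections between wide layers and weights of standard size, have a basis path set whose distortion is bounded independently of the width. The set is found in polynomial time, determines all path values with their signs, and supports a $\mathcal G$-SGD step in linear time. Depth three is necessary, and so is a lattice index exponential in $m$. On an explicit ReLU regression problem, the new set improves the local convergence rate of every integral one by a factor of the order of the width.

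# 1 Introduction

Rescaling a hidden node of a ReLU network changes its weights but preserves its function and the product of the weights along each path. Meng et al. [1] showed that these path values have $m-H$ degrees of freedom, and proposed $\mathcal G$-SGD, which updates the values of $m-H$ basis paths. Zhu et al. [2] recast the search for such paths in terms of path addition and path removal. Their sequel [3], our starting point, treats arbitrary widths and skip connections by discarding dependent paths. It also asks how the structure of a network governs its basis path sets.

Different basis path sets give different training algorithms, and these papers do not say which set is good. The natural standard is the Euclidean metric on the vector of *all* path values. Path-SGD [4] and path-conditioned training [5] both aim to approximate descent in this metric. We ask whether a basis path set can stand for all paths metrically, as it does algebraically.

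To our knowledge, earlier results do not answer this question. The rank $m-H$ is known for every acyclic network [6,7], but it gives no condition number. Barycentric spanners [8] bound the coefficients that express a single path, which is a different requirement. Spectral sparsification [9] approximates the metric by $\lceil t(m-H)\rceil$ reweighted paths within a factor $(\sqrt t+1)^2/(\sqrt t-1)^2$, for any $t>1$. Those paths are dependent, and the bound diverges as the dependency is removed.

We determine the order of the best distortion. For fixed depth $L$, equal widths $n$, any skip connections and weights of magnitude comparable to $n^{-1/2}$, it is as follows.

| | $L=2$ | $L\ge3$ |
|---|---|---|
| best integral basis path set | $\Theta(n)$ | $\Theta(n)$ |
| best basis path set | $\Theta(n)$ | $\Theta(1)$ |

Two of the ideas have precedents. Our first lower bound adapts the dual-basis argument by which Ben-Sasson et al. [10] showed that locally testable codes need redundant tests. Our second is analogous to Zung's theorem [11] that expansion forces large torsion in the homology of 3-manifolds, though its proof is independent of that theorem.

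This paper contributes: (i) a lower bound for integral basis path sets in every weighted network, and a lower bound in terms of the lattice index for all basis path sets of wide networks; (ii) Algorithm EBPS, which attains bounded distortion in wide networks, including those with narrow inputs, outputs or bottlenecks; (iii) a ReLU training problem on which the distortion determines the speed of $\mathcal G$-SGD.

# 2 Preliminary

A network is a directed acyclic graph $G=(V,E)$ without isolated nodes, with $m$ edges and nonzero weights $w_e$. Its sources are inputs, its sinks are outputs, and the other $H$ nodes are hidden. A *path* runs from an input to an output and has at most $L$ edges. A node on a path splits it into a *prefix* and a *suffix*. We identify all of these with their 0-1 vectors in $\mathbb R^E$ and write $\xi(p)=\sum_e\xi_ep_e$.

Let $\Lambda$ be the lattice of integer vectors whose inflow equals their outflow at each hidden node. The paths generate $\Lambda$, because adding a large multiple of the sum of all paths makes any element a nonnegative flow, which decomposes into paths.

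For a hidden node $u$, let $\gamma_u$ be $1$ on its incoming edges, $-1$ on its outgoing edges and $0$ elsewhere. These vectors span the space $\Gamma=\Lambda^\perp$ of rescaling directions. If $\gamma=\sum a_u\gamma_u$, then $\gamma(\pi)=a_u$ for every prefix $\pi$ ending at $u$. Hence $\dim\Gamma=H$, and $\Lambda$ has rank $m-H$.

**Definition 1** (basis path set [1], index) A basis path set $B$ consists of $m-H$ linearly independent paths. Its index $\iota(B)$ is the index in $\Lambda$ of the lattice $\Lambda_B$ generated by $B$. We call $B$ *integral* if $\iota(B)=1$.

Thus $B$ is integral exactly when it represents every path by addition and removal, as [2,3] require.

**Definition 2** (path metric) Let $v(p)=\prod_{e\in p}w_e$, and let $\mu$ be the probability distribution on paths proportional to $v(p)^2$. The *masses* $f_e$ and $f_u$ are the probabilities that a path contains the edge $e$ or the node $u$. The path metric is
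$$Q(\xi)=\sum_p\mu(p)\,\xi(p)^2 .$$

An infinitesimal change $\delta w_e=w_e\xi_e$ gives $\delta v(p)=v(p)\xi(p)$. So $Q$ is the normalized squared Euclidean length of the change in all path values.

**Definition 3** (distortion) For positive $\lambda=(\lambda_b)_{b\in B}$, put $Q_\lambda(\xi)=\sum_{b\in B}\lambda_b\,\xi(b)^2$. The distortion $\kappa(B)$ is the least $\kappa$ for which some $\lambda$ satisfies
$$Q\le Q_\lambda\le\kappa Q.\tag{1}$$

The $\mathcal G$-SGD update $v(b)\leftarrow v(b)-\eta_b\,\partial\ell/\partial v(b)$ for a loss $\ell$ is steepest descent in $Q_\lambda$ with $\lambda_b=v(b)^2/\eta_b$. Definition 3 therefore allows the best learning rate for each basis path. Rescaling nodes does not change $\kappa(B)$.

**Property 1** Let $D(\xi)=\min_{\gamma\in\Gamma}\sum_ef_e(\xi_e+\gamma_e)^2$. Then $D\le Q\le LD$.

**Proof:** $Q$ is invariant under $\Gamma$, so the Cauchy–Schwarz inequality gives $Q\le LD$. Conversely, visit the hidden nodes in reverse topological order, adding a multiple of $\gamma_u$ to $\xi$ so that $\sum_{e\text{ leaving }u}f_e\xi_e=0$. A $\mu$-random path is a Markov chain with transition probabilities $f_e/f_u$. Every summand of $\xi(p)$ after the first now has conditional mean zero. Thus $Q(\xi)=\sum_ef_e\xi_e^2\ge D(\xi)$. ∎

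This is the standard orthogonality of martingale increments. It says that the $m$ redundant edge coordinates lose at most a factor $L$.

As in [3], a *regular fully connected network* has layers $O^0,\dots,O^L$ of widths $n_0,\dots,n_L$. Consecutive layers are completely joined. Any other two layers are either not joined or completely joined by a *skip block*.

**Definition 4** (regular weights) Write $w_e=\omega_e/\sqrt{n_l}$ for an edge leaving $O^l$, and fix $\rho\ge1$. An edge is *strong* if it joins consecutive layers and $\omega_e^2\ge1/\rho$. The weights are $\rho$-regular if $\omega_e^2\le\rho$ for all $e$, and every node has strong edges to at least $9/10$ of the preceding layer and of the following layer, where these exist.

Weights with $1/\rho\le\omega_e^2\le\rho$ are regular for all widths. By the Chernoff bound, independent samples $\omega_e$ from a fixed bounded law without an atom at zero are regular for a suitable $\rho$ with high probability, if all widths lie between a large multiple of $\log n$ and $n$.

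**Definition 5** (wide network) Suppose all widths are at most $n$, and call a layer *wide* if its width is at least $n/\rho$. A regular fully connected network is $(n,\rho)$-wide if its weights are $\rho$-regular, every skip block joins wide layers, and some four consecutive layers are wide. We name these four layers I, II, III and IV.

From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and $\rho$.

**Property 2** For $\rho$-regular weights, a node $u\in O^l$ and an edge $e$ from $O^l$ to $O^{l'}$ satisfy
$$f_u\asymp1/n_l,\qquad f_e\asymp\omega_e^2/(n_ln_{l'}).$$
The same estimates hold if we count only the paths of a subnetwork that contains all strong edges, provided $e$ lies in it.

**Proof:** Let $a_u$ be the sum of the squared values of the prefixes ending at $u$. Let $b_u$ be $n_l/n_L$ times the corresponding sum for suffixes. Then $a_u=1$ at inputs. At other nodes, $a_u$ is a sum, over incoming blocks, of the average of $\omega_e^2a_{u'}$ over the edges $e=(u',u)$ of the block. Induction gives $a_u\asymp1$, and the lower bound uses only strong edges. Symmetrically, $b_u\asymp1$. Finally, $Z=\sum_pv(p)^2\asymp n_L$, while $f_u=a_ub_un_L/(n_lZ)$ and $f_{(u,u')}=a_uw_{(u,u')}^2b_{u'}n_L/(n_{l'}Z)$. ∎

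# 3 Problem Statement

### 3.1 *Well-Conditioned Basis Path Set Searching* Problem

Given a weighted network, find a basis path set of small distortion whose values determine the values of all paths.

The second requirement holds whenever $\iota=\iota(B)$ is odd. Indeed, $\iota p=\sum_bc_bb$ with integers $c_b$, so $v(p)$ is the unique real $\iota$-th root of $\prod_bv(b)^{c_b}$. Integrality is therefore more than $\mathcal G$-SGD needs. We first show what it costs.

### 3.2 Distortion Caused by Integrality

Fix $B$, and let $\lambda$ satisfy (1) with $\kappa=\kappa(B)$. Choose dual vectors $\varphi_b\in\mathbb R^E$ with $\varphi_b(b)=1$ and $\varphi_b(b')=0$ for the other $b'\in B$. Let $\chi_e$ be the unit vector of the edge $e$. Evaluating on $B$, and applying (1) to $\varphi_b$ and $\chi_e$, gives
$$\chi_e-\sum_{b\ni e}\varphi_b\in\Gamma,\qquad Q(\varphi_b)\le\lambda_b,\qquad\sum_{b\ni e}\lambda_b\le\kappa f_e.\tag{2}$$

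**Claim 1** An integer-valued random variable $X$ with $|\mathbb EX|\le1/2$ satisfies $\mathbb E|X|\le2\operatorname{Var}X$.

**Proof:** We have $\mathbb EX^2\ge\mathbb E|X|$ and $(\mathbb EX)^2\le\mathbb E|X|/2$. ∎

**Theorem 1** In any network with a hidden node, define the effective width
$$n_{\rm eff}=\max_{u\text{ hidden}}\ \frac{f_u}{\max_{e\text{ incident to }u}f_e}.$$
Every integral basis path set has $\kappa(B)\ge(n_{\rm eff}-1)/2$.

**Proof:** Condition a $\mu$-random path on visiting the hidden node $u$, and let $\pi$ be its prefix up to $u$. The prefix and suffix are independent, so $Q(\xi)\ge f_u\operatorname{Var}\xi(\pi)$.

The difference of two such prefixes lies in $\Lambda=\Lambda_B$, on which $\varphi_b$ is integer-valued. Hence there is a constant $c_b$ such that $X_b=\varphi_b(\pi)+c_b$ is integer-valued and $|\mathbb EX_b|\le1/2$. Claim 1 and (2) give $\mathbb E|X_b|\le2\lambda_b/f_u$.

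For each edge $e$ incident to $u$, put
$$T_e=\chi_e(\pi)-\sum_{b\ni e}X_b .$$
The prefix $\pi$ enters $u$ once and does not leave it. Each basis path enters $u$ as often as it leaves. Therefore
$$\sum_{e\text{ entering }u}T_e-\sum_{e\text{ leaving }u}T_e=1.\tag{3}$$
By (2), each $T_e$ is an integer constant, and by (3) one of them is nonzero. For that edge,
$$1\le\mathbb E|T_e|\le\frac{f_e}{f_u}+\frac2{f_u}\sum_{b\ni e}\lambda_b\le(1+2\kappa)\frac{f_e}{f_u}.\qquad∎$$

An integral basis path set can thus have bounded distortion only if every hidden node has an edge carrying a constant share of its mass. In a wide network, Property 2 applied to layer II gives $n_{\rm eff}\gtrsim n$.

**Corollary 1** Suppose $L\ge2$, all widths equal $n$, and $1/\rho\le\omega_e^2\le\rho$ for all $e$. The best integral basis path set has distortion $\asymp n$. If $L=2$, every basis path set is integral.

**Proof:** Theorem 1 and Property 2 give the lower bound. For the upper bound, use the skeleton construction of [1]. Take $n$ disjoint paths $s_1,\dots,s_n$ that visit all layers, and extend each other edge $e$ along them to a path $p_e$. These $m-H$ paths generate $\Lambda$, because subtracting multiples of the $p_e$ leaves a flow supported on the $s_i$.

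Set $\lambda_{s_i}=1/n$ and $\lambda_{p_e}=1/n^2$. Each edge carries total weight $O(1/n)$, so $Q_\lambda\lesssim nD$. Conversely, modulo $\Gamma$ we may assume that $\xi$ vanishes on all but the last edge of each $s_i$. That edge then has value $\xi(s_i)$. An edge $e$ outside the $s_i$ has value $\xi(p_e)$ or $\xi(p_e)-\xi(s_i)$, and each $i$ occurs $O(n)$ times. Hence $D\lesssim Q_\lambda$, and Property 1 applies.

For $L=2$, the paths through a hidden node form the edges of a complete bipartite graph on its incoming and outgoing edges. A basis path set consists of a spanning tree of each such graph, together with all one-edge paths. Every other path is an alternating sum of tree edges. ∎

The next theorem, proved in Appendix B, shows that a small index does not remove the obstruction.

**Theorem 2** Every basis path set of an $(n,\rho)$-wide network satisfies
$$\kappa(B)\gtrsim\frac n{\sqrt{1+\log\iota(B)}}.$$

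Here $m\asymp n^2$, and Hadamard's inequality gives $\iota(B)\le L^{m/2}$. Bounded distortion therefore forces $\log\iota(B)\asymp m$, the largest possible order.

# 4 Expander-Based Basis Path Searching Algorithm (EBPS)

Let the network be $(n,\rho)$-wide, and put $F_e=n^2f_e$. Step 1 selects a collection of paths that models the masses and leaves most edges among layers I–IV unused. Step 2 builds well-conditioned coordinates for this collection, each of which is a short signed sum of paths. Step 3 uses the free edges to turn those sums into single paths, without creating dependency.

We use a small constant $\varepsilon=\varepsilon(L,\rho)$, fixed in Claim 3, and assume $n\ge n_0(L,\rho)$. The symbol $C_0$ denotes constants that depend on $L$ and $\rho$ but not on $\varepsilon$. The following lemma, proved in Appendix A, is the source of the large index.

**Lemma 1** For every $r\ge1$, one can construct in polynomial time integer matrices $A_r$ of size $(r-1)\times r$ and $N_r$ of size $r\times(r-1)$ with the properties below. All constants are absolute.

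(a) Every row and column of both matrices has $\ell_1$-norm $O(1)$.

(b) $A_r\mathbf 1=0$ and $\|A_rx\|\asymp\operatorname{dist}(x,\mathbb R\mathbf 1)$. Deleting the first column of $A_r$ leaves a triangular matrix with odd diagonal entries.

(c) $\|t\mathbf 1+N_rz\|^2\asymp rt^2+\|z\|^2$. The pair $(t,z)$ can be recovered from $t\mathbf 1+N_rz$ by $O(r)$ additions, multiplications by integers and divisions by odd integers.

**Step 1 (lanes and carriers).** Call an edge *solid* if it is strong, or if it joins consecutive layers and has $F_e\ge1$. By Property 2, solid edges have $F_e\gtrsim1$ and all other edges have $F_e\lesssim1$. Let $g=n^2\sum\mu(p)\,p$, summed over the paths with only solid edges. This flow has $g_e\asymp F_e$ on solid edges, and throughput $g_u\asymp n^2/n_l$ at $u\in O^l$.

Apply the integrality theorem for flows after splitting each node into an edge. It gives an integer flow $r\ge0$ with $|r_e-\varepsilon g_e|<1$ and $|r_u-\varepsilon g_u|<1$ for all edges and nodes. Decompose $r$ into $M$ paths, called *lanes*, with repetition allowed. Each lane visits every layer. We have $r_u\ge\varepsilon n/C_0$ at every node, $r_u\le C_0\varepsilon n$ in wide layers, and $M\le C_0\varepsilon n^2$. Call an edge *core* if it lies on a lane. Then
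$$F_e\asymp r_e\ \text{ on core edges},\qquad F_e\lesssim1\ \text{ on other edges}.\tag{4}$$

For each non-core edge $e$, form its *carrier* $p_e$ by attaching a lane prefix at its tail and a lane suffix at its head. Distribute these choices evenly among the lanes at each node. A node meets at most $Ln$ edges, so each lane is used by $O(1)$ carriers.

An edge is *taken* if it is core or has already been chosen in Step 2 or Step 3. A *fresh* edge is a strong edge among layers I–IV that is not taken.

**Step 2 (targets).** For each core edge $e$, choose $r_e-1$ fresh edges from III to IV, called its *registers*. Spread the tails of all registers evenly over layer III. Given $\xi\in\mathbb R^E$, let $z_e$ list the numbers $\xi(p_s)$ for the registers $s$ of $e$, and let $z=(z_e)_e$.

Introduce a coordinate $y(i,l)$ for the $l$-th edge of lane $i$. Set the $r_e$ coordinates belonging to a core edge $e$ equal to the vector
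$$\xi_e\mathbf 1+N_{r_e}z_e .$$
Put $x(i,l)=\sum_{j\le l}y(i,j)$. For a hidden node $u\in O^l$, let $x_u$ list the numbers $x(i,l)$ for the $r_u$ lanes through $u$. The *targets* are the following linear functions of $\xi$: the $M$ numbers $x(i,L)$, and the coordinates of $A_{r_u}x_u$ for all hidden $u$. Their number is
$$LM-H=\#\{\text{core edges}\}+\#\{\text{registers}\}-H.\tag{5}$$

**Claim 2** Each target has the form $\xi(t)$, where $t$ is a signed sum of at most $C_0$ paths, called its *terms*. A term is either the carrier of a register or consists of at most two pieces of lanes. Each lane and each register occurs in at most $C_0$ terms in total. Moreover,
$$\sum_t\xi(t)^2\asymp\min_{\gamma\in\Gamma}\sum_{e\text{ core}}r_e(\xi_e+\gamma_e)^2+\|z\|^2.\tag{6}$$

**Proof:** The number $x(i,l)$ is the sum of $\xi$ over a lane prefix, plus an integer combination of coordinates of $z$. For $l=L$, the prefix is a path. In a row of $A_{r_u}x_u$, the coefficients sum to zero. We may therefore extend all the prefixes in that row by the suffix of one of their lanes without changing the sum. The counting bounds follow from Lemma 1(a).

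The map $y\mapsto x$ and its inverse have norms $O(1)$. It sends the vectors $y$ obtained by reading some $\gamma\in\Gamma$ along the lanes exactly onto the vectors $x$ with all $x(i,L)=0$ and all $x_u$ constant. By Lemma 1(b),
$$\sum_t\xi(t)^2\asymp\min_{\gamma\in\Gamma}\sum_{e\text{ core}}\|(\xi_e+\gamma_e)\mathbf 1+N_{r_e}z_e\|^2 .$$
Lemma 1(c) now gives (6). ∎

**Step 3 (paths).** Subroutine **Realize** receives a sum $\sum_{i=1}^js_iq_i$, where $j\in\{2,3\}$, $s_i=\pm1$, and the paths $q_i$ visit distinct nodes $c_i$ of layer III. Split $q_i$ at $c_i$ into a prefix $\alpha_i$ and a suffix $\sigma_i$. Choose the following fresh edges.

1. Edges $e_i=(a,c_i)$ from one common node $a$ of layer II.
2. One edge from each $c_i$ to layer IV. Let $\tau_i$ be the suffix of its carrier starting at $c_i$.
3. Edges from layer I to $a$, $j-1$ in number. Let $\beta_1,\dots,\beta_{j-1}$ be the prefixes of their carriers ending at $a$.

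Let $\beta_0=\beta_j$ be the prefix of $p_{e_1}$ ending at $a$, which is a piece of a lane. Put $(\beta_i^-,\beta_i^+)=(\beta_{i-1},\beta_i)$ if $s_i=1$, and reverse this pair if $s_i=-1$. The subroutine returns the $3j$ paths
$$b_i=\alpha_i+\tau_i,\qquad b_i'=\beta_i^++e_i+\tau_i,\qquad b_i''=\beta_i^-+e_i+\sigma_i .$$
It uses $3j-1$ fresh edges. Since $s_i(b_i-b_i'+b_i'')=s_iq_i+\beta_{i-1}-\beta_i$, telescoping gives
$$\sum_is_i(b_i-b_i'+b_i'')=\sum_is_iq_i.\tag{7}$$

Now consider a target $t=\sum_{i=1}^ks_iq_i$. Choose $k$ fresh edges from III to IV, called *accumulators*, whose tails are distinct and avoid all the $q_i$. Let $R_1,\dots,R_k$ be their carriers, and let $R_0=0$. Call **Realize** on each sum $R_i-R_{i-1}-s_iq_i$, and also keep the path $R_k$. We have
$$t=R_k-\sum_{i=1}^k(R_i-R_{i-1}-s_iq_i).\tag{8}$$
Each target thus produces one more path than the number of fresh edges it consumes.

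**Algorithm EBPS**

**Input:** An $(n,\rho)$-wide network with $n\ge n_0(L,\rho)$

**Output:** A path set $B$ with weights $\lambda$

```
% Step 1. (Lanes and carriers)
Round εg, decompose it into lanes, and assign the carriers.
% Step 2. (Targets)
Choose the registers and form the targets. Set B = ∅.
% Step 3. (Paths)
For each target t = s_1 q_1 + ... + s_k q_k do
    Choose accumulators with carriers R_1, ..., R_k.
    For i = 1 : k do
        Add the paths of Realize(R_i − R_{i−1} − s_i q_i) to B, with λ = 1.
    End For
    Add R_k to B, with λ = 1.
End For
For each edge e that is not taken do
    Add the carrier p_e to B, with λ = F_e.
End For
```

**Claim 3** If $\varepsilon$ is small enough, all fresh edges can be chosen greedily.

**Proof:** Put $\theta=1/(20\rho)$. Call a node of layers I–IV *busy* if it meets at least $\theta n$ taken edges. Whenever we are free to choose a node, we choose one that is not busy. At most $C_0\varepsilon n^2$ edges are ever taken, so for small $\varepsilon$ at most $\theta n$ nodes are busy.

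Initially each of these nodes meets at most $C_0\varepsilon n$ core edges. A busy node receives further edges in only two ways. It can be prescribed, as the tail of a register or as the layer III node of a term; by Step 1 and Claim 2, this accounts for at most $C_0\varepsilon n$ edges. It can also receive at most $C_0$ edges for the target during which it was last chosen. For small $\varepsilon$ and large $n$, each node therefore meets at most $2\theta n$ taken edges.

A wide layer has at least $20\theta n$ nodes. So each node always has fresh edges to at least $8/10$ of each neighbouring layer among I–IV. Any three nodes of one layer have fresh edges to a common $4/10$ of such a neighbouring layer, and at most $1/20$ of that layer is busy. Every required choice is therefore possible, even after excluding a bounded number of nodes. ∎

**Theorem 3** For every $(n,\rho)$-wide network with $n\ge n_0(L,\rho)$, Algorithm EBPS outputs a basis path set $B$ of odd index with $\kappa(B)\le C(L,\rho)$.

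**Proof:** By (5) and the count after (8), the algorithm lists exactly $m-H$ paths. We first show how to recover $\xi$ modulo $\Gamma$ from the numbers $\xi(b)$, $b\in B$.

*Stage 1.* By (7) and (8), each $\xi(t)$ is a signed sum of $O(1)$ of these numbers. Different targets use different entries of the list, all of weight 1. Hence
$$\sum_t\xi(t)^2\lesssim Q_\lambda(\xi).\tag{9}$$

*Stage 2.* Adding $\sum a_u\gamma_u$ to $\xi$ adds $a_u\mathbf 1$ to $x_u$, so we may normalize the first coordinate of each $x_u$ to zero. Lemma 1(b) then recovers $x$ from the targets by substitution. Taking differences gives $y$. Lemma 1(c) gives $z$ and the values of $\xi$ on core edges.

*Stage 3.* The value of a register follows from its coordinate in $z$. Equation (7) then gives $\xi(R_1),\xi(R_2),\dots$ in turn, and hence the values of the accumulators. Within a call of **Realize**, $\xi(b_i)$ gives the value of the fresh edge of $\tau_i$. For $i=1,\dots,j$ in order, the path among $b_i',b_i''$ that begins with $\beta_{i-1}$ gives $\xi_{e_i}$. If $i<j$, the other path gives the fresh edge of $\beta_i$. Finally, the value of each untaken edge follows from its carrier.

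Thus only elements of $\Gamma$ vanish on $B$. The $m-H$ listed paths are therefore linearly independent, and in particular distinct.

*Odd index.* The three stages define a rational matrix $S:\mathbb R^B\to\mathbb R^E$ with $(Sc)(b)=c_b$, and its entries have odd denominators. The coefficients of $p\in\Lambda$ in the basis $B$ form the vector $S^{\mathsf T}p$. So every element of $\Lambda/\Lambda_B$ has odd order.

*Upper bound on $Q_\lambda$.* Each lane supplies pieces to $O(1)$ paths of $B$, and all weights are $O(1)$ by (4). A core edge therefore carries total weight $\lesssim r_e\asymp F_e$. A taken non-core edge is strong and lies on $O(1)$ paths of $B$. An untaken edge carries weight exactly $F_e$. In every case, $\sum_{b\ni e}\lambda_b\lesssim F_e$. The Cauchy–Schwarz inequality and invariance under $\Gamma$ give $Q_\lambda\lesssim n^2D$.

*Lower bound on $Q_\lambda$.* By (6) and (9), we may add an element of $\Gamma$ to $\xi$ so that
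$$\sum_{\text{lanes }q}\ \sum_{e\in q}\xi_e^2+\|z\|^2\lesssim Q_\lambda(\xi).$$
By (4), this bounds the contribution of the core edges to $\sum_eF_e\xi_e^2$.

The identities of Stage 3 hold for every representative of $\xi$. They express the value of each taken non-core edge as a signed sum of $O(1)$ numbers of three kinds: values $\xi(b)$ with $\lambda_b=1$, coordinates of $z$, and sums of $\xi$ over pieces of lanes. For an untaken edge, $\xi_e$ is $\xi(p_e)$ minus two sums over pieces of lanes, and $\lambda_{p_e}=F_e$. Each basis path, coordinate of $z$ and lane is used for $O(1)$ edges. Since $F_e\lesssim1$ off the core, we obtain $\sum_eF_e\xi_e^2\lesssim Q_\lambda(\xi)$.

Hence $Q_\lambda\asymp n^2D\asymp n^2Q$ by Property 1, and a multiple of $\lambda$ satisfies (1) with $\kappa=O(1)$. ∎

The same $B$ remains well conditioned as the weights move. If each $|w_e|$ changes by a factor between $1/2$ and $2$, each $v(p)^2$ changes by a factor between $4^{-L}$ and $4^L$. The distortion then grows by a factor of at most $16^L$.

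**Theorem 4** Algorithm EBPS uses polynomially many arithmetic operations. With its output, a $\mathcal G$-SGD step costs $O(m)$ operations beyond backpropagation, counting logarithms and exponentials as operations.

**Proof:** The masses and the flow $g$ follow from the recursions in Property 2. Flow rounding, flow decomposition, Lemma 1 and the greedy choices all take polynomial time.

The three stages apply $S$ in $O(m)$ linear operations. Running them backwards applies $S^{\mathsf T}$ at the same order of cost. The chain rule gives $w_e\,\partial\ell/\partial w_e=\sum_{b\ni e}v(b)\,\partial\ell/\partial v(b)$, so $S^{\mathsf T}$ yields the gradient with respect to the basis path values.

To multiply these values by prescribed nonzero ratios, apply $S$ to the logarithms of the absolute ratios. Then apply $S$ modulo 2 to the indicator of the negative ratios. The results are the logarithms and signs of factors by which to multiply the weights. ∎

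Distortion also governs training on an actual ReLU loss. At a minimizer $w^*$, let $\varrho(B)$ be the infimum, over all positive learning rates $(\eta_b)$, of the spectral radius of the linearized full-batch $\mathcal G$-SGD update. This is the best local convergence factor available with $B$.

**Theorem 5** For every power of two $n$, there are a $(2n,2)$-wide ReLU network of depth three with weights $w^*$, and $6n$ labelled samples whose square loss vanishes at $w^*$, such that
$$1-\varrho(B)\asymp1/\kappa(B)$$
for every basis path set $B$. Hence $1-\varrho(B)\lesssim1/n$ for every integral $B$, whereas $1-\varrho(B)\gtrsim1$ for the output of Algorithm EBPS when $n$ is large.

The proof is in Appendix C.

# 5 Conclusion

Eliminating path dependency costs a factor of the width when every path must remain an integer combination of the basis paths. At depth two this cost is unavoidable. With four consecutive wide layers, odd denominators remove it, and exactly $m-H$ paths reproduce the metric of all paths up to a constant.

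The construction is asymptotic. Its constants are very large, and we make no claim about performance at practical widths. The best dependence on depth remains open, as do the exact trade-off between the two ends of Theorem 2 and the extension of the construction to biases and shared weights.

## Appendix A

**Proof of Lemma 1:** We use the Margulis–Gabber–Galil expanders [12, Section 8]. For each $q$, there is an explicit 8-regular multigraph on $q^2$ vertices whose adjacency matrix has norm at most $5\sqrt2$ on $\mathbf 1^\perp$. For $q=2^j$, add the identity to this matrix, divide by 9 and take the 13th power. The result $P_j$ is symmetric and stochastic, and has norm at most $1/4$ on $\mathbf 1^\perp$. Moreover, $\Delta P_j$ is an integer matrix for the odd number $\Delta=9^{13}$.

Divide the $r$ coordinates into levels of sizes $1,4,\dots,4^k$, with $k$ as large as possible, and fewer than $4^{k+1}$ leftover coordinates. Let $x_j$ be the part of $x$ on level $j$. Let $U_j$ map level $j-1$ to level $j$ by repeating each coordinate four times. The rows of $A_r$ are the coordinates of $\Delta y_j$, where
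$$y_j=x_j-P_jU_jx_{j-1}\qquad(1\le j\le k),$$
together with one row for each leftover coordinate. That row subtracts from it a coordinate of level $k$, and each coordinate of level $k$ is used at most four times. This gives (a) for $A_r$, the identity $A_r\mathbf 1=0$, the triangular form, and the upper bound in (b).

For the lower bound, write $x_j=m_j\mathbf 1+u_j$ with $u_j\perp\mathbf 1$, and put $d_j=2^j|m_j-m_k|$. Then
$$\|y_j\|^2=4^j(m_j-m_{j-1})^2+\|u_j-P_jU_ju_{j-1}\|^2 .$$
Since $U_j$ doubles norms and preserves orthogonality to $\mathbf 1$,
$$\|u_j\|\le\|y_j\|+\tfrac12\|u_{j-1}\|,\qquad d_{j-1}\le\tfrac12\|y_j\|+\tfrac12d_j .$$
The first recursion starts from $u_0=0$. The second runs in the opposite direction, from $d_k=0$. Taking $\ell_2$-norms over $j$ gives
$$\sum_j\|x_j-m_k\mathbf 1\|^2=\sum_j(\|u_j\|^2+d_j^2)\le5\sum_j\|y_j\|^2 .$$
The leftover rows extend this bound to the remaining coordinates, which proves (b). In particular, all $r-1$ singular values of $A_r$ are $\asymp1$.

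For odd $r$, take $N_r=A_r^{\mathsf T}$. Its range is $\mathbf 1^\perp$, so the norm estimate in (c) holds. The number $t$ is the average of the $r$ coordinates, and $z$ then follows by triangular substitution.

For even $r$, take the block diagonal matrix $N_r=\operatorname{diag}(A_{r-1}^{\mathsf T},1)$. The first $r-1$ coordinates are treated as in the odd case, and the last coordinate is $t+z_{r-1}$. Both assertions of (c) follow, and (a) holds for $N_r$ in either case. ∎

## Appendix B

**Proof of Theorem 2:** Use the notation of (2). We may assume that $n$ is large and that $\kappa\le cn$ for a small constant $c$, since otherwise the bound is immediate. We will prove $\log\iota(B)\gtrsim n^2/\kappa^2$.

Let $B'$ consist of the basis paths that visit layer II. Every edge incident to this layer has $f_e\lesssim n^{-2}$, so (2) gives $\lambda_b\lesssim\kappa/n^2$ for $b\in B'$.

For $u$ in layer II, consider the event that a $\mu$-random path reaches $u$ by strong edges. These events are disjoint, and each has probability $\gtrsim1/n$. Let $\nu_u$ be the conditional law of the prefix. Independence of the prefix and suffix gives
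$$\sum_u\operatorname{Var}_{\nu_u}\xi(\pi)\lesssim nQ(\xi).\tag{10}$$

A random *test* is a vector $t=\pi-\pi'\in\Lambda$, where $u$ is uniform in layer II and $\pi,\pi'$ are independent with law $\nu_u$. By (10),
$$\mathbb E\,\xi(t)^2\lesssim Q(\xi),\qquad\text{and so}\qquad\mathbb E\,\varphi_b(t)^2\lesssim\lambda_b.\tag{11}$$
A test is supported on at most $2L$ strong edges, so Properties 1 and 2 give $\xi(t)^2\lesssim n^2Q(\xi)\le n^2Q_\lambda(\xi)$. Taking $\xi=\sum_b\varphi_b(t)\varphi_b/\lambda_b$, we find that every test satisfies
$$\sum_b\varphi_b(t)^2/\lambda_b\lesssim n^2.\tag{12}$$

Write $\varphi_b(t)=K_b(t)+Y_b(t)$, where $K_b(t)$ is a nearest integer. Define
$$Z(t)=\Big(\frac{Y_b(t)}{n\sqrt{\lambda_b}}\Big)_{b\in B'},\qquad\sigma=\mathbb E\|Z(t)\|^2 .$$
Since $|Y_b(t)|\le|\varphi_b(t)|$, (12) gives $\|Z(t)\|\lesssim1$.

*The fractional parts are large: $\sigma\gtrsim1/\kappa$.* Fix $u$, and take expectations under $\nu_u$. Choose $c_b$ to minimize the mean squared distance from $\varphi_b(\pi)+c_b$ to the integers. Write $\varphi_b(\pi)+c_b=X_b+\zeta_b$, with $X_b$ a nearest integer, and shift $c_b$ by an integer so that $|\mathbb EX_b|\le1/2$. Comparing with the shifts $-\mathbb E\varphi_b(\pi)$ and $-\varphi_b(\pi')$ gives
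$$\mathbb E\zeta_b^2\le\operatorname{Var}\varphi_b(\pi),\qquad\mathbb E\zeta_b^2\le\mathbb E[Y_b(t)^2\mid u].$$
Thus $\operatorname{Var}X_b\le4\operatorname{Var}\varphi_b(\pi)$. Claim 1 and (10) give $\mathbb E|X_b|\lesssim n\lambda_b$.

Define $T_e$ from these $X_b$ as in Theorem 1. It is integer-valued, and (3) still holds. Also, $\mathbb E|T_e|\lesssim1/n+n\kappa f_e\lesssim\kappa/n$, so $\mathbb E|T_e|\le1/2$ for small $c$. By (2), $T_e$ differs from $\sum_{b\ni e}\zeta_b$ by a constant. Summing over the edges incident to $u$, and using Claim 1 and the Cauchy–Schwarz inequality, we get
$$1\le\sum_e\mathbb E|T_e|\le2\sum_e\mathbb E\Big(\sum_{b\ni e}\zeta_b\Big)^2\le2\sum_e\kappa f_e\sum_{b\ni e}\frac{\mathbb E\zeta_b^2}{\lambda_b}\lesssim\kappa\,\mathbb E[\|Z(t)\|^2\mid u].$$
The last step uses that a path has at most two edges at $u$. Averaging over $u$ gives $\sigma\gtrsim1/\kappa$.

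*The fractional parts are spread over many directions.* For $a\in\mathbb R^{B'}$, we claim that
$$\mathbb E\langle Z(t),a\rangle^2\lesssim\frac\kappa{n^2}\|a\|^2.\tag{13}$$
The vector $\xi=\sum a_b\varphi_b/\sqrt{\lambda_b}$ has $Q(\xi)\le\|a\|^2$, so $\mathbb E\xi(t)^2\lesssim\|a\|^2$ by (11). Next, $|K_b(t)|\le4\varphi_b(t)^2$. Hence (12) gives
$$\Big(\sum_b\frac{a_bK_b(t)}{\sqrt{\lambda_b}}\Big)^2\le\sum_b\frac{|K_b(t)|}{\lambda_b}\sum_ba_b^2|K_b(t)|\lesssim n^2\sum_ba_b^2\varphi_b(t)^2 .$$
The expectation of the right side is $\lesssim\kappa\|a\|^2$. Since $Y_b=\varphi_b-K_b$, this proves (13).

*A large minor with small determinant.* Draw $k=\lfloor\delta n^2/\kappa\rfloor$ independent tests, for a small constant $\delta$, and let $\mathbf Z$ have rows $Z(t_i)$. The bound $\|Z(t)\|\lesssim1$ and (13) give
$$\mathbb E\|\mathbf Z\mathbf Z^{\mathsf T}\|_F^2\lesssim k\sigma+k^2\sigma\kappa/n^2\lesssim k\sigma .$$

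Form $\mathbf Z_0$ by deleting each column $b$ with $\sum_iY_b(t_i)^2>1/2$. The entry $(i,b)$ survives whenever $\sum_{j\ne i}Y_b(t_j)^2\le1/4$. This sum is independent of $t_i$ and has mean $\lesssim k\lambda_b\lesssim\delta$. For small $\delta$, Markov's inequality therefore gives $\mathbb E\|\mathbf Z_0\|_F^2\ge k\sigma/2$. On the other hand,
$$\|\mathbf Z_0\|_F^2\le\sqrt{\operatorname{rank}\mathbf Z_0}\;\|\mathbf Z_0\mathbf Z_0^{\mathsf T}\|_F\le\sqrt{\operatorname{rank}\mathbf Z_0}\;\|\mathbf Z\mathbf Z^{\mathsf T}\|_F .$$
The Cauchy–Schwarz inequality yields $\mathbb E\operatorname{rank}\mathbf Z_0\gtrsim k\sigma\gtrsim n^2/\kappa^2$.

For some outcome, the matrix $(Y_b(t_i))$ thus has a nonsingular $s\times s$ submatrix $\mathbf Y$, with $s\gtrsim n^2/\kappa^2$, whose columns have squared norm at most $1/2$. Hadamard's inequality gives $|\det\mathbf Y|\le2^{-s/2}$.

Finally, the $s$ selected functions $\varphi_b$ define a homomorphism $\Lambda\to(\mathbb R/\mathbb Z)^s$ that vanishes on $\Lambda_B$. Its image has at most $\iota(B)$ elements and contains the rows of $\mathbf Y$ modulo $\mathbb Z^s$. These rows therefore lie in a lattice of covolume at least $1/\iota(B)$. Hence $1/\iota(B)\le|\det\mathbf Y|\le2^{-s/2}$, as required. ∎

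## Appendix C

**Proof of Theorem 5:** Take widths $(2n,n,n,2n)$, with skip blocks from $O^0$ to $O^2$ and from $O^1$ to $O^3$. Collect the pre-activations of the $2n$ hidden nodes in a vector $a$. The network computes
$$a=W_1x+W_2h,\qquad h=\max(a,0),\qquad\text{output}=W_3h .$$
At $w^*$, let $W_1$ and $W_3$ be Hadamard matrices of order $2n$, normalized to be orthogonal. The only nonzero block of $W_2$ leads from $O^1$ to $O^2$, and we take it to be a normalized Hadamard matrix of order $n$. This network is $(2n,2)$-wide. Properties 1 and 2 give $Q(\xi)\asymp n^{-2}\operatorname{dist}(\xi,\Gamma)^2$.

Any prescribed $a$ is produced by the input $x=W_1^{\mathsf T}(a-W_2\max(a,0))$. For each unit vector $\mathbf e_k\in\mathbb R^{2n}$, take the three inputs that produce
$$a=-\mathbf e_k+\tau\mathbf 1,\qquad a=\mathbf e_k-\tau\mathbf 1,\qquad a=\mathbf e_k+\tau\mathbf 1,$$
where $0<\tau<1$. Label them by the outputs at $w^*$.

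No pre-activation vanishes, so the loss is smooth near $w^*$. Normalize it as half the sum of squared errors. Its Hessian in the direction $\delta w_e=w_e^*\xi_e$ is then the form $\mathcal H_\tau(\xi)$ that sums, over the samples, the squared norm of
$$\delta W_3h+W_3(I+\Sigma W_2)\Sigma(\delta W_1x+\delta W_2h).$$
Here $\Sigma$ is the diagonal 0-1 matrix of active nodes. We used $(\Sigma W_2)^2=0$, which also shows that $I+\Sigma W_2$ and its inverse have norm at most 2.

Put $J=\delta W_1W_1^{\mathsf T}$ and $\Sigma_k=I-\mathbf e_k\mathbf e_k^{\mathsf T}$. As $\tau\to0$, the three vectors belonging to $k$ tend to
$$-W_3(I+\Sigma_kW_2)\Sigma_kJ\mathbf e_k,$$
$$\delta W_3\mathbf e_k+\big(J(I-W_2)\big)_{kk}W_3\mathbf e_k,$$
$$\delta W_3\mathbf e_k+W_3(I+W_2)\big(J(I-W_2)+\delta W_2\big)\mathbf e_k .$$
The limiting form therefore satisfies
$$\mathcal H_0(\xi)\lesssim\|J\|_F^2+\|\delta W_2\|_F^2+\|\delta W_3\|_F^2\asymp\|\xi\|^2/n .$$

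All the forms $\mathcal H_\tau$, including $\mathcal H_0$, are invariant under $\Gamma$. Adding an element of $\Gamma$ adds an arbitrary diagonal matrix to $J$, so we may assume that $J$ has zero diagonal. The first family of vectors then gives $\|J\|_F^2\lesssim\mathcal H_0$. The second gives $\|\delta W_3\|_F^2\lesssim\mathcal H_0$, and the third gives $\|\delta W_2\|_F^2\lesssim\mathcal H_0$. Hence $\mathcal H_0\asymp nQ$. By continuity on the finite-dimensional space $\mathbb R^E/\Gamma$, we can fix $\tau>0$ with $\mathcal H_0/2\le\mathcal H_\tau\le2\mathcal H_0$.

For any $B$, the basis path values are smooth local coordinates on the weights modulo rescaling. The linearized update has eigenvalues $1-\vartheta_i$. Here the $\vartheta_i$ are the eigenvalues of $\mathcal H_\tau$ relative to $Q_\lambda$, with $\lambda_b=v(b)^2/\eta_b$. If $\chi=\max\vartheta_i/\min\vartheta_i$, the best common multiple of the learning rates gives spectral radius $(\chi-1)/(\chi+1)$. Since $\mathcal H_\tau\asymp nQ$, the infimum of $\chi$ over $\lambda$ is $\asymp\kappa(B)$. Thus $1-\varrho(B)\asymp1/\kappa(B)$, and the remaining assertions follow from Theorems 1 and 3. ∎
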